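\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\hat\sigma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Nonlinear stability and finite-size unfolding of cycles\\
in mean-field dynamics with correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order moment equations for stochastic neural networks couple the
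Wilson--Cowan rates to a matrix of correlations. Touboul and Ermentrout proved
that an exponentially stable Wilson--Cowan cycle is linearly neutral in the
infinite-size limit of these equations, and left its nonlinear stability open.
We settle this question for any number of populations, smooth activation
functions and positive semidefinite correlations. Stability is decided by the
sign of an explicit integral $\kappa$ along the cycle and, when $\kappa=0$, by a
scalar bifurcation function. The cycle is unstable if $\kappa>0$. If $\kappa<0$
it is asymptotically stable, and small positive definite correlations decay
like $1/t$. Both signs occur in two-population logistic networks. For
$\kappa\ne0$ and a large number $N$ of neurons, we then describe the
finite-size equations near the cycle. Either they have an attracting cycle with
correlations of order $N^{-1/2}$, or no solution remains nearby. In both cases,
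when started on the cycle, they cease to give the covariance of the underlying
Markov chain at times of order $\sqrt N$, by an explicit factor. We also show
that compact invariant sets carrying a measure with a positive Lyapunov exponent
are nonlinearly unstable in the infinite-size system.
\end{abstract}

\section*{Introduction}

Rhythms of large neuronal assemblies are commonly modeled by limit cycles of
the Wilson--Cowan (WC) equations \cite{WC}. These equations describe mean rates
only. To account for the randomness of firing, Buice, Cowan and Chow (BCC)
\cite{BCC} and Bressloff \cite{Bressloff} started from Markov chains and derived
closed equations for the rates and their correlations. One would like to know
which attractors of the WC system remain attractors of these larger systems.

Touboul and Ermentrout \cite{TE} showed that, after rescaling, the two models
have a common limit as the number $N$ of neurons grows, which they called the
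infinite-size system. Their main result \cite[Theorem~1]{TE} gives the linear
stability of WC solutions in this system. Fixed points keep their linear type
and exponentially unstable cycles remain so, but a stable cycle acquires a
second Floquet multiplier equal to $1$. They pointed out that only a nonlinear
analysis can decide the fate of such a cycle. In simulations they saw slow
convergence to it for some inputs and slow departure from it for others.

The later work on this issue that we know of is numerical. Schnoerr,
Sanguinetti and Grima \cite{SSG1,SSG2} found that moment closures of chemical
oscillators have sustained oscillations at large volume, although the true
moments are damped. Painchaud, Desrosiers and Doyon \cite{PDD} showed diverging
variances in an extension of the infinite-size system with refractory states,
and proposed another closure. The stochastic oscillators themselves are better
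understood. Their phase diffuses on the time scale $N$ \cite{Gaspard,BGM,BM},
and Giacomin, Poquet and Shapira \cite{GPS} proved this for small Brownian
perturbations. These results do not determine the behavior of the truncated
equations, which, as we shall see, is governed by the truncation error.

Here we carry out the nonlinear analysis. For a cycle of period $T$, with phase
response $Z$, activation functions $f_i$ and input currents $s_i$, the relevant
quantity is
\begin{equation}\label{eq:kappa}
\kappa=-\frac1{3T}\int_0^T\sum_i Z_i(t)\,f_i'''(s_i(t))\,\dot s_i(t)^3\,dt .
\end{equation}
We prove that near an exponentially stable WC cycle the moment equations reduce
to a scalar map for the phase variance $\sigma$. To leading order this map
follows the equation $\dot\sigma=\kappa\sigma^2+D/N$, where $D$ is the classical
phase diffusion constant. The tools are standard: the adjoint method of phase
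reduction \cite{ET} and center manifolds \cite{Carr,Kuz}. The contribution is
the coefficient $\kappa$ and the classification that follows from it.

The first section recalls the models. The second gives a necessary and
sufficient condition for the stability of such a cycle in the infinite-size
system, with exact rates (Theorem~\ref{thm:main}). It also evaluates $\kappa$
near a Hopf bifurcation and treats chaotic sets. The third section describes the
finite-size equations near the cycle (Theorem~\ref{thm:finite}) and compares
them with the Markov chain. Two calculations are deferred to appendices.

\section{Moment equations of Markovian networks}

\subsection{The finite-size and infinite-size models}

The network has $M$ populations, of sizes $N_i=\lambda_iN$ with fixed
$\lambda_i>0$. The WC system is $\dot\nu=F(\nu)$, where
\[
F_i(\nu)=-\alpha_i\nu_i+f_i(s_i),\qquad s_i=\sum_jw_{ij}\nu_j+I_i .
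\]
Throughout, $\alpha_i>0$, the inputs $I_i$ are constant, and the $f_i$ are
positive, bounded and $C^\infty$. We write $\phi_t$ for the WC flow, $A$ for the
Jacobian matrix of $F$, and $F''$, $F'''$ for its higher derivatives, viewed as
multilinear maps. With $\eps=1/N$, the three models of \cite{TE} read
\begin{equation}\label{eq:model}
\begin{cases}
\dot\nu=F(\nu)+G(\nu)\Delta,\\
\dot\Delta=A(\nu)\Delta+\Delta A(\nu)^T+\eps Q(\nu),
\end{cases}
\qquad G(\nu)\Delta=\frac12\sum_{k,l}\partial_k\partial_lF(\nu)\,\Delta_{kl},
\end{equation}
where $\Delta$ is a symmetric matrix. The \emph{infinite-size system} is the
case $\eps=0$. The rescaled Bressloff model and the BCC model correspond to
\[
Q^{\rm B}_{ij}=\frac{\alpha_i\nu_i+f_i(s_i)}{\lambda_i}\,\delta_{ij},
\qquad
Q^{\rm BCC}_{ij}=\frac{f_i'(s_i)w_{ij}\nu_j}{\lambda_j}
+\frac{f_j'(s_j)w_{ji}\nu_i}{\lambda_i}.
\]
Setting $R(x)=\diag(x_i/\lambda_i)$, one checks entry by entry that
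\begin{equation}\label{eq:QQ}
Q^{\rm B}-Q^{\rm BCC}=R(F(\nu))-A R(\nu)-R(\nu)A^T .
\end{equation}

\subsection{Acceptable states}

The covariance predicted by the model is $C=\Delta$ in the Bressloff and
infinite-size cases, and $C=\Delta+\eps R(\nu)$ in the BCC case. We call a state
\emph{acceptable} if $C$ is positive semidefinite. For $\eps=0$ we have
\begin{equation}\label{eq:congr}
\Delta(t)=\Psi(t,r)\Delta(r)\Psi(t,r)^T,
\end{equation}
where $\Psi$ is the resolvent of $\dot v=A(\nu(t))v$. Acceptability and rank are
therefore preserved. For $\eps>0$, \eqref{eq:QQ} shows that $\dot C-AC-CA^T$
equals $\eps Q^{\rm B}$ in the Bressloff case and
$\eps(Q^{\rm B}+R(G\Delta))$ in the BCC case. Since $f_i>0$, every WC cycle lies
in the open positive orthant. Both matrices are thus positive definite, and
acceptability is preserved, as long as $\nu$ is near a WC cycle and $\Delta$ is
small.

Stability of an invariant set will always mean Lyapunov stability of the set
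\emph{with respect to acceptable initial states}. The same convention applies to
asymptotic and exponential stability.

\subsection{Two constants attached to a cycle}

Let $\gamma$ be an exponentially stable WC cycle of period $T$. Its monodromy
matrix $\Phi$ has eigenvalues $m_1=1$ and $m_2,\dots,m_M$ with $|m_j|<1$ for
$j\ge2$. Put $u=\dot\gamma$. The phase response $Z$ is the $T$-periodic solution
of $\dot Z=-A(\gamma)^TZ$ with $Z\cdot u=1$. We denote by $\Gamma$ the orbit of
the solution $X_0(t)=(\gamma(t),0)$ of the infinite-size system, and by
$\langle\cdot\rangle$ the average over one period along $\gamma$. Define
\[
\kappa=-\tfrac13\langle Z\cdot F'''(u,u,u)\rangle,
\qquad D=\langle Z^TQ^{\rm B}Z\rangle>0 .
\]
This $\kappa$ is the integral \eqref{eq:kappa}.

\begin{lemma}\label{lem:averages}
We have
\[
\langle Z\cdot F''(u,u)\rangle=0,\qquad
\langle Z\cdot F''(u,\dot u)\rangle=\kappa,\qquad
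\langle Z^TQ^{\rm BCC}Z\rangle=D .
\]
Moreover, for every $b\in\R$, the function $E(t)=(\frac12\dot u+bu,\;uu^T)$ is a
$T$-periodic solution of the infinite-size system linearized along $X_0$.
\end{lemma}

\begin{proof}
Differentiating $\dot u=Au$ twice gives
\[
\ddot u=A\dot u+F''(u,u),\qquad
\dddot u=A\ddot u+3F''(u,\dot u)+F'''(u,u,u).
\]
For periodic $y$, the function $Z\cdot(\dot y-Ay)=\frac{d}{dt}(Z\cdot y)$ has
zero average. The choices $y=\dot u$ and $y=\ddot u$ give the first two
identities. By \eqref{eq:QQ}, $Z^T(Q^{\rm B}-Q^{\rm BCC})Z$ is the derivative of
$Z^TR(\gamma)Z$, which gives the third. Finally, the linearized system is
$\dot\xi=A\xi+G\Delta$, $\dot\Delta=A\Delta+\Delta A^T$. It is solved by $E$
because $G\,uu^T=\frac12F''(u,u)$.
\end{proof}

From now on we take $b=-\frac12Z(0)\cdot\dot u(0)$.

\section{Nonlinear stability in the infinite-size system}

\subsection{Reduction to a scalar map}

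We keep $\eps$ as a parameter in this subsection, for later use. Let $\Sigma$ be
a small neighborhood of $X_0(0)$ in the hyperplane
$Z(0)\cdot(\nu-\gamma(0))=0$, and let $P_\eps$ be the return map of
\eqref{eq:model} to this section. By the choice of $b$, the vector $E(0)$ is
tangent to $\Sigma$.

The derivative of $P_0$ at $X_0(0)$ is block triangular. Its diagonal blocks are
the restriction of $\Phi$ to $Z(0)^\perp$ and the map
$\Delta\mapsto\Phi\Delta\Phi^T$. As in \cite{TE}, its eigenvalues are the $m_j$
with $j\geq2$ and the products $m_im_j$ with $i\le j$. Hence $1$ is a simple
eigenvalue and the others lie inside the unit circle. The right eigenvector is
$E(0)$, by Lemma~\ref{lem:averages}. Since $\Phi^TZ(0)=Z(0)$, the left
eigenvector is the linear form
\[
\sigma=Z(0)^T\Delta Z(0),
\]
which represents the variance of the phase. Write the points of $\Sigma$ as
$X_0(0)+\sigma E(0)+y$, with $y$ in the kernel of this form. In the coordinates
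$(\sigma,y)$ the derivative is $\diag(1,L)$. We fix a norm and a number $\rho$
such that $\|L\|<\rho<1$.

By the implicit function theorem there are unique smooth functions $Y$ and
$\chi$, defined near $0$ and vanishing there, such that
\begin{equation}\label{eq:chi}
P_0(\sigma,Y(\sigma))=(\sigma+\chi(\sigma),\,Y(\sigma)).
\end{equation}
We call $\chi$ the \emph{bifurcation function} of the cycle. It is analytic if
the $f_i$ are. Below, $K$ denotes constants independent of the small parameters.

\begin{lemma}\label{lem:reduction}
There are functions $h(\sigma,\eps)=O(\sigma^2+\eps)$ and
\begin{equation}\label{eq:g}
g_\eps(\sigma)=\sigma+T(\kappa\sigma^2+D\eps)
+O(|\sigma|^3+\eps|\sigma|+\eps^2),
\end{equation}
of class $C^4$ in $(\sigma,\eps)$, with the following properties. Put
$\eta=y-h(\sigma,\eps)$ and $\cB=\{|\sigma|\le\delta,\ |\eta|\le\delta\}$, where
$\delta$ is sufficiently small and $0\le\eps\le\delta$.
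\begin{itemize}
\item[a)] The image $(\sigma',\eta')$ of a point $(\sigma,\eta)\in\cB$ under
$P_\eps$ satisfies
\[
|\eta'|\le\rho|\eta|,\qquad
|\sigma'-g_\eps(\sigma)|\le K(|\sigma|+|\eta|+\eps)|\eta| .
\]
\item[b)] The solution issued from this point has return time
$T+O(\sigma^2+\eps+|\eta|)$, and
\[
X(t)=X_0(t)+\sigma E(t)+O(\sigma^2+\eps+|\eta|),\qquad 0\le t\le2T .
\]
\item[c)] Let $(\sigma_n,\eta_n)$ be its successive returns, and let
$k\le\infty$ be the index of the first one outside $\cB$. There is an orbit
$\hs_{n+1}=g_\eps(\hs_n)$ such that, for all finite $n\le k$,
\[
|\sigma_n-\hs_n|\le|\eta_n|\le\rho^n|\eta_0| .
\]
\item[d)] $g_0(\sigma)-\sigma=\chi(\sigma)(1+O(\sigma))$.
\end{itemize}
\end{lemma}

\begin{proof}
The center manifold theorem for maps with a parameter \cite{Carr,Kuz} gives a
locally invariant $C^4$ graph $y=h(\sigma,\eps)$ with
$h(0,0)=\partial_\sigma h(0,0)=0$. Let $g_\eps$ be the map induced on it. In the
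coordinates $(\sigma,\eta)$ the set $\eta=0$ is invariant, and at
$(\sigma,\eta,\eps)=0$ we have $\partial_\eta\eta'=L$ and
$\partial_\eta\sigma'=0$. The mean value theorem gives a).

The expansion of $X(t)$ in b) follows from smooth dependence on initial data and
parameters, since $E$ solves the linearized system. The point
$X_0(T)+\sigma E(T)$ belongs to $\Sigma$, so transversality gives the estimate
of the return time.

We now compute $g_\eps$. Every solution of \eqref{eq:model} satisfies
\[
\frac{d}{dt}\,Z^T\Delta Z
=2Z^T\big(A(\nu)-A(\gamma)\big)\Delta Z+\eps Z^TQ(\nu)Z .
\]
Start from a point with $\eta=0$. By b), we have
$\nu-\gamma=\sigma(\frac12\dot u+bu)$ and $\Delta Z=\sigma u$, up to errors
$O(\sigma^2+\eps)$. Therefore
\begin{equation}\label{eq:drift}
\frac{d}{dt}\,Z^T\Delta Z
=\sigma^2\,Z\cdot F''(u,\dot u+2bu)+\eps Z^TQ(\gamma)Z
+O(|\sigma|^3+\eps|\sigma|+\eps^2).
\end{equation}
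By Lemma~\ref{lem:averages}, the main terms integrate over $[0,T]$ to
$T(\kappa\sigma^2+D\eps)$, for either choice of $Q$. The return time differs
from $T$ by $O(\sigma^2+\eps)$, and $\dot\Delta=O(|\sigma|+\eps)$. The resulting
correction is absorbed in the remainder, which proves \eqref{eq:g}.

For c), extend $g_\eps$ from $[-2\delta,2\delta]$ to a diffeomorphism $g$ of
$\R$ with $g'\ge\sqrt\rho$. For $n\le j<k$, part a) gives
\[
\big|g^{-(j+1-n)}(\sigma_{j+1})-g^{-(j-n)}(\sigma_j)\big|
\le3K\delta\,\rho^{-(j+1-n)/2}\rho^{j-n}|\eta_n| .
\]
For small $\delta$ the sum over $j$ is at most $|\eta_n|$. We take
$\hs_n=g^{-(k-n)}(\sigma_k)$ if $k<\infty$, and
$\hs_n=\lim_{j\to\infty}g^{-(j-n)}(\sigma_j)$ otherwise. Since
$|\hs_n|\le2\delta$ for $n<k$, this is an orbit of $g_\eps$ itself.

For d), apply a) with $\eps=0$ at the point $y=Y(\sigma)$. There $\eta=O(\sigma)$
and, by \eqref{eq:chi}, $\eta-\eta'=h(\sigma+\chi,0)-h(\sigma,0)$. Hence
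$(1-\rho)|\eta|\le K|\chi|$. The second inequality of a) then gives
$|\sigma+\chi-g_0(\sigma)|\le K|\sigma||\chi|$.
\end{proof}

A solution starting near $\Gamma$ meets $\Sigma$ near $X_0(0)$ within time $2T$,
and b) controls it between returns. Conversely, if it stays close enough to
$\Gamma$ and $\eps$ is small, its returns lie in $\cB$. It is therefore enough
to study the returns. Acceptability enters through the next lemma.

\begin{lemma}\label{lem:sign}
Consider an acceptable solution starting in $\cB$, with $\eps/\delta$ small.
\begin{itemize}
\item[a)] Let $0<a<\delta/2$ satisfy $g_\eps(a)\le a$. If
$|\sigma_0|+|\eta_0|\le a$, then $k=\infty$ and $-K\eps\le\sigma_n\le2a$ for all
$n$.
\item[b)] If $\eps=0$ and $k=\infty$, then $\hs_0\ge0$. If in addition
$\Delta(0)$ is positive definite, then $\hs_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $\hs_0\le a$ and $g_\eps$ is increasing. Thus $\hs_n\le a$ and
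$\sigma_n\le2a$ for all finite $n\le k$. Acceptability gives
$\sigma_n\ge-K\eps$, and $|\eta_n|\le a$. No return can then be the first one
outside $\cB$.

b) Since $g_0(0)=0$ and $g_0'\ge\sqrt\rho$, a negative $\hs_0$ would give
$\sigma_n\le\rho^{n/2}\hs_0+\rho^n|\eta_0|<0$ for large $n$. This contradicts
acceptability.

Suppose that $\hs_0=0$. Then $(\sigma_n,\eta_n)\to0$ exponentially. By
Lemma~\ref{lem:reduction}b), $X(t)-X_0(t+\theta)\to0$ exponentially for some
$\theta$, so $A(\nu(t))-A(\gamma(t+\theta))$ is integrable. The resolvent
$\Psi_0(t,r)$ of $A(\gamma(t+\theta))$ is bounded on $t\ge r$. Variation of
constants and Gronwall's lemma give
\[
\sup_{t\ge r}\|\Psi(t,r)-\Psi_0(t,r)\|\longrightarrow0\qquad(r\to\infty).
\]
The norm of $\Psi_0(t,r)$ is bounded below, because it maps $u(r+\theta)$ to
$u(t+\theta)$. For a large fixed $r$, the matrix $\Psi(t,r)$ therefore does not
tend to $0$ as $t\to\infty$. But $\Delta(t)\to0$, so \eqref{eq:congr} forces
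$\Delta(r)$, and with it $\Delta(0)$, to be singular.
\end{proof}

\subsection{Stability of the Wilson--Cowan cycles}

We can now decide the case left neutral by the linear theory.

\begin{theorem}\label{thm:main}
Let $\gamma$ be an exponentially stable WC cycle. Its bifurcation function
satisfies $\chi(\sigma)=T\kappa\sigma^2+O(|\sigma|^3)$, and exactly one of the
following holds in the infinite-size system.
\begin{itemize}
\item[i)] $\chi(\sigma)<0$ for all small $\sigma>0$, as happens when $\kappa<0$.
Then $\Gamma$ is asymptotically stable.
\item[ii)] $\chi(\sigma)>0$ for all small $\sigma>0$, as happens when
$\kappa>0$. Then $\Gamma$ is unstable, and it has a neighborhood that every
solution with positive definite $\Delta(0)$ leaves.
\item[iii)] The positive zeros of $\chi$ accumulate at $0$, which for analytic
$f_i$ means that $\chi\equiv0$. Then $\Gamma$ is stable but not asymptotically
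stable, and it is a limit of acceptable cycles with correlations of rank one.
\end{itemize}
Suppose further that $\chi(\sigma)=-c\sigma^m+O(|\sigma|^{m+1})$ with $c>0$.
Then the distance to $\Gamma$ of any solution starting near $\Gamma$ with
positive definite $\Delta(0)$ is of exact order $t^{-1/(m-1)}$. If $\kappa<0$,
each such solution has a phase $\theta$ for which, as $t\to\infty$,
\begin{equation}\label{eq:rate}
\nu(t)=\gamma(t+\theta)+O\Big(\frac1t\Big),\qquad
\Delta(t)=\frac{u(t+\theta)\,u(t+\theta)^T}{|\kappa|\,t}
+O\Big(\frac{\log t}{t^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The expansion of $\chi$ follows from \eqref{eq:g} and
Lemma~\ref{lem:reduction}d). The three cases are exhaustive by continuity. We
take $\delta$ so small that $g_0(\sigma)-\sigma$ has the sign of $\chi(\sigma)$
on $(0,2\delta]$, and that this sign is constant in cases i) and ii).

In cases i) and iii) there are arbitrarily small $a>0$ with $g_0(a)\le a$, so
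$\Gamma$ is stable by Lemma~\ref{lem:sign}a). In case i),
Lemma~\ref{lem:sign}b) shows that $\hs_n$ is nonnegative and nonincreasing. Its
limit is a fixed point of $g_0$, hence $0$. Thus $(\sigma_n,\eta_n)\to0$.

In case ii), suppose that a solution with positive definite $\Delta(0)$ has all
its returns in $\cB$. Then $\hs_n$ is positive, increasing and at most
$2\delta$. It converges to a fixed point of $g_0$ in $(0,2\delta]$, and there is
none.

In case iii), each small positive zero of $\chi$ gives a fixed point of $P_0$ by
\eqref{eq:chi}. Its correlation matrix satisfies $\Delta=\Psi\Delta\Psi^T$, where
$\Psi$ is the resolvent over one return and is close to $\Phi$. The map
$\Delta\mapsto\Psi\Delta\Psi^T$ has a single, simple, eigenvalue near $1$. Its
eigenvector is $vv^T$, where $v$ is the real leading eigenvector of $\Psi$. So
$\Delta$ is a multiple of $vv^T$, and the multiple is positive because
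$\sigma>0$. These acceptable cycles accumulate on $\Gamma$, which rules out
asymptotic stability.

It remains to prove the rates. By Lemma~\ref{lem:sign}b) we have $\hs_n>0$, and
Lemma~\ref{lem:reduction}d) gives
\[
\hs_{n+1}^{\,1-m}=\hs_n^{\,1-m}+(m-1)c+O(\hs_n).
\]
Hence $\hs_n\sim((m-1)cn)^{-1/(m-1)}$. The same holds for $\sigma_n$, because
$\eta_n$ is exponentially small. The time $t_n$ of the $n$th return satisfies
$t_n\sim nT$, and Lemma~\ref{lem:reduction}b) gives the order of the distance.

If $\kappa<0$, then $m=2$ and $c=T|\kappa|$. The recursion gives
$\sigma_n=(T|\kappa|n)^{-1}+O(n^{-2}\log n)$. Moreover
$t_{n+1}-t_n=T+O(n^{-2})$, so $t_n=nT-\theta+O(1/n)$ for some $\theta$. On
$[t_n,t_{n+1}]$ we have $X(t)=X_0(t-t_n)+\sigma_nE(t-t_n)+O(n^{-2})$, and
\eqref{eq:rate} follows.
\end{proof}

The amplitude of the leading term in \eqref{eq:rate} does not depend on the
initial correlations. The restriction to acceptable states is essential: for
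$\kappa<0$, the map $g_0$ repels negative values of $\sigma$, that is, negative
phase variances.

\begin{remark}\label{rem:gauss}
The sign of $\kappa$ depends on the truncation. Suppose that fourth moments are
kept in the correlation equation and evaluated by the Gaussian rule. This
replaces $A$ in that equation by
$A+\frac12\sum_{k,l}\Delta_{kl}\partial_k\partial_lA$. The linearization along
$X_0$ and the form of \eqref{eq:congr} are unchanged, and \eqref{eq:drift} gains
the term $\sigma^2Z\cdot F'''(u,u,u)$, whose average is $-3\kappa\sigma^2$.
Theorem~\ref{thm:main} therefore holds for this closure, with the same proof and
with $-2\kappa$ in place of $\kappa$. A cycle with $\kappa\neq0$ is stable in
exactly one of the two closures.
\end{remark}

\subsection{Cycles born at a Hopf bifurcation}

To show that cases i) and ii) both occur, we evaluate $\kappa$ on small cycles.
Let the WC system depend smoothly on a parameter $\mu$. Assume that it has a
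branch of fixed points with simple eigenvalues $\mu\pm i\omega(\mu)$, where
$\omega=\omega(0)>0$, and that all other eigenvalues have negative real part. At
$\mu=0$, choose a column $q$ and a row $p$ with $Aq=i\omega q$, $pA=i\omega p$
and $pq=1$. The cubic coefficient of the Hopf normal form is \cite{Kuz}
\[
c_1=c_*-pF''\big(q,A^{-1}F''(q,\bar q)\big)
+\tfrac12\,pF''\big(\bar q,(2i\omega-A)^{-1}F''(q,q)\big),
\qquad c_*=\tfrac12\,pF'''(q,q,\bar q).
\]

\begin{proposition}\label{prop:hopf}
If $\Re c_1<0$, the exponentially stable cycles that exist for small $\mu>0$
satisfy
\[
\kappa=\frac{2\omega^2\,\Re(\bar c_1c_*)}{(\Re c_1)^2}\,\mu+o(\mu).
\]
\end{proposition}

The proof is in Appendix~\ref{app:hopf}. We apply this formula to an excitatory
and an inhibitory population with $\alpha_i=1$ and $f_i(s)=1/(1+e^{-s})$. For
$0<a<1$, put $d=a(1-a)$ and
\begin{equation}\label{eq:example}
(w_{ij})=\frac{1+\mu}{d}\,J,\qquad
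J=\begin{pmatrix}2&-1\\2&0\end{pmatrix},\qquad
I_i=\log\frac a{1-a}-a\sum_jw_{ij}.
\end{equation}

\begin{corollary}\label{cor:example}
For fixed $a$ and small $\mu>0$, the network \eqref{eq:example} has an
exponentially stable WC cycle with
\[
\kappa=\frac{2(6d-1)(11-14d)}{3(1-2d)^2}\,\mu+o(\mu).
\]
In the infinite-size system this cycle is asymptotically stable if $d<1/6$ and
unstable if $d>1/6$. For every $M\ge2$, each of these two behaviors occurs for a
nonempty open set of weights and inputs of logistic networks.
\end{corollary}

\begin{proof}
The point $(a,a)$ is fixed. There $f'=d$, $f''=d(1-2a)$ and $f'''=d(1-6d)$, and
the eigenvalues are $\mu\pm i(1+\mu)$. At $\mu=0$ we may take $q=(1,1-i)^T$ and
$p=\frac12(1-i,\,i)$, so that $Jq=(1+i,2)^T$. We have
\[
F''(x,y)_j=\frac{1-2a}{d}(Jx)_j(Jy)_j,\qquad
F'''(x,y,z)_j=\frac{1-6d}{d^2}(Jx)_j(Jy)_j(Jz)_j .
\]
Thus $d^2c_*=(1-6d)(1+2i)$. The numbers $g_{20}=pF''(q,q)$,
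$g_{11}=pF''(q,\bar q)$ and $g_{02}=pF''(\bar q,\bar q)$ are $(1-2a)/d$ times
$1+3i$, $1+i$ and $-1+i$, respectively. In the plane, the formula for $c_1$ takes
the form \cite[Chapter~3]{Kuz}
\[
c_1=c_*+\frac i{2\omega}\Big(g_{20}g_{11}-2|g_{11}|^2-\tfrac13|g_{02}|^2\Big).
\]
Since $(1-2a)^2=1-4d$, we obtain
\[
d^2c_1=(1-6d)(1+2i)-(1-4d)\big(2+\tfrac{10}3i\big)
=(2d-1)+\tfrac43(d-1)\,i .
\]
As $d\le1/4$, we have $\Re c_1<0$. Also
$d^4\Re(\bar c_1c_*)=(6d-1)(11-14d)/3$. Proposition~\ref{prop:hopf} and
Theorem~\ref{thm:main} give the first two claims. Adding unconnected populations
changes neither $\kappa$ nor the exponential stability of the WC cycle. The last
claim follows, because such a cycle persists under changes of the parameters and
$\kappa$ varies continuously.
\end{proof}

\subsection{Other invariant sets}

The comparison with the WC system can be extended beyond fixed points and
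cycles.

\begin{theorem}\label{thm:sets}
Let $\Lambda$ be a compact invariant set of the WC flow, and consider
$\Lambda_0=\Lambda\times\{0\}$ in the infinite-size system.
\begin{itemize}
\item[i)] $\Lambda_0$ is exponentially stable if and only if $\Lambda$ is a
finite set of exponentially stable WC fixed points.
\item[ii)] If $\Lambda$ carries an ergodic probability measure with a positive
Lyapunov exponent, then $\Lambda_0$ is unstable.
\end{itemize}
\end{theorem}

\begin{proof}
i) Sufficiency is in \cite[Theorem~1]{TE}. Conversely, assume that
$\dist(X(t),\Lambda_0)\le Ke^{-ct}\dist(X(0),\Lambda_0)$ near $\Lambda_0$, with
$c>0$. Start from $(x,a\,\mathrm{Id})$ with $x\in\Lambda$, divide
\eqref{eq:congr} by $a$, and let $a\downarrow0$. This gives
$\|d\phi_t(x)\|^2\le Ke^{-ct}$ uniformly on $\Lambda$. Since
$F(x)=d\phi_t(\phi_{-t}x)F(\phi_{-t}x)$, the field $F$ vanishes on $\Lambda$.
Each point of $\Lambda$ is then an exponentially stable fixed point. Such points
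are isolated, so $\Lambda$ is finite.

ii) Every solution of
\begin{equation}\label{eq:lift}
\dot\nu=F(\nu)+\tfrac12F''(\nu)(v,v),\qquad\dot v=A(\nu)v
\end{equation}
gives an acceptable solution $(\nu,vv^T)$ of the infinite-size system. We use
the unstable manifold theorem of Pesin and Ruelle \cite{Ruelle}. For a $C^2$
diffeomorphism of a compact manifold and any invariant probability measure,
almost every point $x$ lies on a $C^1$ disc with two properties. The disc is
tangent at $x$ to the sum of the Oseledets spaces with positive exponents, and
the backward orbits of its points are asymptotic to that of $x$.

Multiply the field \eqref{eq:lift} by a cutoff equal to $1$ on a large ball, and
regard it as a field on a sphere. Apply the theorem to its time-one map and to
the given measure, placed on $\{v=0\}$. Along $\{v=0\}$ the linearization
consists of two uncoupled copies of the linearized WC system. The disc is
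therefore tangent to a vector with nonzero $v$ component, and contains a point
with $v\ne0$. Replacing this point by a backward iterate, we may assume that its
backward orbit stays in the ball. It still has $v\neq0$, since $\{v=0\}$ is
invariant. Thus acceptable solutions starting arbitrarily close to $\Lambda_0$
reach one fixed state outside $\Lambda_0$.
\end{proof}

In particular, a WC attractor that is chaotic in the sense of ii) is never
stable in the infinite-size system.

\section{Finite-size effects near a cycle}

\subsection{Unfolding of the cycle}

By \eqref{eq:g}, when $\kappa\ne0$ the infinite-size system sits exactly at a
fold of cycles with respect to the parameter $1/N$. The sign of $\kappa$ tells
on which side of the fold the finite networks lie. Let $S$ be the solution of
$S'=\kappa S^2+D$ with $S(0)=0$. It is defined on $[0,\tau_*)$, where
\[
\begin{cases}
S(\tau)=\sqrt{D/|\kappa|}\,\tanh\big(\sqrt{|\kappa|D}\,\tau\big),
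\quad \tau_*=\infty,&\text{if }\kappa<0,\\[2pt]
S(\tau)=\sqrt{D/\kappa}\,\tan\big(\sqrt{\kappa D}\,\tau\big),
\quad \tau_*=\pi/(2\sqrt{\kappa D}),&\text{if }\kappa>0 .
\end{cases}
\]

\begin{theorem}\label{thm:finite}
Let $\gamma$ be an exponentially stable WC cycle with $\kappa\ne0$, and let $U$
be a sufficiently small neighborhood of $\Gamma$, independent of $N$. For large
$N$ the following hold in both the Bressloff and the BCC model.
\begin{itemize}
\item[i)] If $\kappa<0$, every acceptable solution starting in $U$ converges to
one acceptable, exponentially stable cycle. Its period is $T+O(1/N)$. Over one
period, with a suitable origin of time,
\[
\nu=\gamma+\frac12\sqrt{\frac D{|\kappa|N}}\;\ddot\gamma+O\Big(\frac1N\Big),
\qquad
\Delta=\sqrt{\frac D{|\kappa|N}}\;uu^T+O\Big(\frac1N\Big).
\]
Its largest nontrivial multiplier is $1-2T\sqrt{|\kappa|D/N}+O(1/N)$.
\item[ii)] If $\kappa>0$, no solution stays in $U$ for all positive times.
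\item[iii)] Let $X(0)=X_0(0)+O(1/N)$ and $0<\tau_0<\tau_*$. Uniformly for
$0\le t\le\tau_0\sqrt N$,
\begin{equation}\label{eq:transient}
\nu(t)=\gamma(t)+O\Big(\frac1{\sqrt N}\Big),\qquad
\Delta(t)=\frac1{\sqrt N}\,S\Big(\frac t{\sqrt N}\Big)\,u(t)u(t)^T
+O\Big(\frac1N\Big).
\end{equation}
If $\kappa>0$, this solution first leaves $U$ at time
$(1+o(1))\,\frac\pi2\sqrt{N/(\kappa D)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $g_\eps(\sigma)$ is jointly $C^4$, \eqref{eq:g} gives
\[
g_\eps'(\sigma)=1+2T\kappa\sigma+O(\sigma^2+\eps),\qquad
g_\eps''(\sigma)=2T\kappa+O(|\sigma|+\eps).
\]
We fix a small $\delta$, then $U$, and then take $\eps$ small.

i) The function $g_\eps(\sigma)-\sigma$ is strictly concave on
$[-2\delta,2\delta]$. At $\sigma=\sqrt\eps\,z$, with $z$ bounded, it equals
$\eps T(\kappa z^2+D)+O(\eps^{3/2})$. It therefore has exactly two zeros,
\[
\sigma_\pm=\pm\sqrt{D\eps/|\kappa|}+O(\eps).
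\]
Lemma~\ref{lem:sign}a) with $a=\delta/4$ shows that an acceptable solution
starting in $U$ has all its returns in $\cB$, with $\sigma_n\ge-K\eps$. The
sequence $\hs_n$ is bounded and monotone, so it converges to $\sigma_+$ or
$\sigma_-$, and $\sigma_n$ has the same limit. The lower bound excludes
$\sigma_-$. The solution thus converges to the cycle through
$(\sigma,\eta)=(\sigma_+,0)$, which is acceptable as a limit of acceptable
states.

Lemma~\ref{lem:reduction}b) gives the period and the shape of this cycle. The
term $\sigma_+bu$ is removed by a time shift. The derivative of $P_\eps$ at
$(\sigma_+,0)$ is block triangular. One block is $g_\eps'(\sigma_+)$, which is
the stated multiplier, and the other has norm at most $\rho$.

ii) On $[-2\delta,2\delta]$ the remainder in \eqref{eq:g} is at most
$K\delta(\sigma^2+\eps)$, so
\begin{equation}\label{eq:push}
g_\eps(\sigma)\ge\sigma+\tfrac T2(\kappa\sigma^2+D\eps).
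\end{equation}
No orbit of $g_\eps$ stays in this interval. By Lemma~\ref{lem:reduction}c), no
orbit of $P_\eps$ stays in $\cB$.

iii) After a time shift of size $O(\eps)$, the solution starts on $\Sigma$ with
$\sigma_0,\eta_0,\hs_0=O(\eps)$. As long as $S_n=\hs_n/\sqrt\eps$ stays in a
fixed bounded set, \eqref{eq:g} gives
\[
S_{n+1}=S_n+T\sqrt\eps\,(\kappa S_n^2+D)+O(\eps).
\]
This is an Euler scheme for $S$ with step $T\sqrt\eps$ and local error
$O(\eps)$. Fix $\tau_1\in(\tau_0,\tau_*)$. The discrete Gronwall lemma gives
$S_n=S(nT\sqrt\eps)+O(\sqrt\eps)$ for $nT\sqrt\eps\le\tau_1$. In particular
these returns lie in $\cB$. Each takes time $T+O(\eps)$, so
$t_n=nT+O(\sqrt\eps)$. Lemma~\ref{lem:reduction}b) now yields
\eqref{eq:transient}.

Let $\kappa>0$ and let $t_U$ be the exit time from $U$. By \eqref{eq:transient},
$\liminf t_U/\sqrt N\ge\tau_*$. At the return nearest to time $\tau_0\sqrt N$ we
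have $\hs_n=\sqrt\eps\,(S(\tau_0)+o(1))$. By \eqref{eq:push}, the positive
number $1/\hs_n$ then decreases by at least $T\kappa/4$ at each return until the
orbit leaves $\cB$. Each return takes less than $2T$, so
\[
\limsup_{N\to\infty}\frac{t_U}{\sqrt N}\le\tau_0+\frac8{\kappa S(\tau_0)} .
\]
Letting $\tau_0\uparrow\tau_*$ completes the proof.
\end{proof}

Near a hyperbolic fixed point, the stationary correlations are $O(1/N)$ by the
implicit function theorem. On the cycle of part i) they are of order $N^{-1/2}$.
This gives a precise form, for cycles, to the observation in \cite{TE} that the
infinite-size system is a singular limit.

\subsection{Comparison with the Markovian model}

Consider the chain of \cite{Bressloff}, written for the proportions
$x_i=n_i/N_i$. The number $n_i$ of active neurons increases by one at rate
$N_if_i(\sum_jw_{ij}x_j+I_i)$ and decreases by one at rate $\alpha_in_i$. We
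start it from a deterministic state $x(0)=\gamma(0)+O(1/N)$, where $\gamma$ is an
exponentially stable WC cycle. The next statement is the known phase diffusion
law \cite{Gaspard,BGM,GPS,BM}. We need it for second moments and with an error
bound, so we give a proof in Appendix~\ref{app:markov}.

\begin{proposition}\label{prop:markov}
Uniformly for $1\le t\le N$,
\[
\Cov x(t)=\frac tN\Big(D\,u(t)u(t)^T+O\big(t^{-1/2}+(t/N)^{1/2}\big)\Big).
\]
\end{proposition}

\begin{corollary}\label{cor:horizon}
Assume $\kappa\ne0$. Let $C(t)$ be the covariance predicted by the Bressloff or
the BCC equations with $\nu(0)=x(0)$ and $C(0)=0$. Let $t,N\to\infty$ with
$t/\sqrt N\to\tau\in[0,\tau_*)$, and put $z=\sqrt{|\kappa|D}\,\tau$. Then
\[
\frac{\tr C(t)}{\tr\Cov x(t)}\longrightarrow
\begin{cases}
1&\text{if }\tau=0,\\
(\tanh z)/z<1&\text{if }\tau>0\text{ and }\kappa<0,\\
(\tan z)/z>1&\text{if }\tau>0\text{ and }\kappa>0 .
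\end{cases}
\]
\end{corollary}

\begin{proof}
We have $C=\Delta+O(1/N)$, and $|u|$ is bounded below. By \eqref{eq:transient}
and Proposition~\ref{prop:markov}, the ratio tends to $S(\tau)/(D\tau)$ if
$\tau>0$, and to $S'(0)/D=1$ if $\tau=0$.
\end{proof}

\section{Discussion}

The neutral direction found by Touboul and Ermentrout is the variance of the
phase, and the truncation gives it the drift $\kappa\sigma^2$. Although no
uncorrelated cycle of the infinite-size system is exponentially stable, the
system has asymptotically stable ones for open sets of parameters. For other
open sets, arbitrarily small correlations destabilize a stable WC cycle. The
quadratic drift is consistent with the long transients reported in \cite{TE},
but we have not evaluated $\kappa$ on the cycles simulated there.

The constant $\kappa$ does not appear in Proposition~\ref{prop:markov}, and
Remark~\ref{rem:gauss} shows that another closure reverses its sign. The
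stability or instability of $\Gamma$ should therefore be read as a property of
the approximation. By Corollary~\ref{cor:horizon}, its effect is visible at
times of order $\sqrt N$, long before the network loses its phase. The
attracting cycle of Theorem~\ref{thm:finite} is a rigorous counterpart, for the
neural models, of the spurious oscillations observed in chemical kinetics
\cite{SSG1,SSG2}.

Our results on cycles are local, and do not say where solutions go when
$\kappa>0$. We have also not decided the nonlinear stability of invariant tori,
or of fixed points and cycles that are already linearly neutral in the WC
system. Those problems have further neutral directions, and the scalar reduction
does not apply to them.

\appendix

\section{The coefficient $\kappa$ near a Hopf bifurcation}\label{app:hopf}

We prove Proposition~\ref{prop:hopf}. Translate the fixed point to the origin
for each $\mu$. By the Hopf bifurcation theorem \cite{Kuz}, the cycles and their
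frequencies $\Omega$ form a branch, smooth in an amplitude $r$, with
\[
\gamma=2r\Re(qe^{i\varphi})+O(r^2),\quad
\mu=-r^2\Re c_1+O(r^3),\quad
\Omega=\omega(\mu)+r^2\Im c_1+O(r^3),
\]
where $\varphi=\Omega t$. Put $\beta=\Im c_1/\Re c_1$ and $\omega'=\omega'(0)$.
Then $d\Omega/d\mu\to\omega'-\beta$ as $r\to0$.

We first find the leading term of $Z$. It satisfies
\begin{equation}\label{eq:norms}
\langle Z\cdot u\rangle=1,\qquad
\langle Z\cdot\partial_\mu F\rangle=\frac1\Omega\frac{d\Omega}{d\mu}.
\end{equation}
The second identity is obtained by differentiating
$\Omega\,\partial_\varphi\gamma=F(\gamma)$ in $\mu$, pairing with $Z$ and
averaging. Here $\partial_\mu F(\gamma)=A'\gamma+O(r^2)$, where $A'$ is the
derivative in $\mu$, at $\mu=0$, of the Jacobian matrix at the origin. The
derivative of the critical eigenvalue is $pA'q=1+i\omega'$.

Every sequence $r\to0$ has a subsequence along which $Z/\|Z\|_\infty$ converges
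uniformly in $\varphi$, by the Arzel\`a--Ascoli theorem. The limit is a nonzero
periodic solution of the adjoint equation at the Hopf point, hence equals
$\Re(ae^{-i\varphi}p^T)$ for some complex $a\ne0$. Divide \eqref{eq:norms} by
$r\|Z\|_\infty$ and pass to the limit. We find that $1/(r\|Z\|_\infty)$ has a
finite limit $\ell$, and that
\[
\Re(i\omega a)=\ell,\qquad
\Re\big((1+i\omega')a\big)=\frac{\omega'-\beta}{\omega}\,\ell .
\]
So $a=-i(1-i\beta)\ell/\omega$, and $\ell\neq0$ because $a\ne0$. The limit of
$rZ$ is thus independent of the subsequence:
\[
rZ\longrightarrow\frac1\omega\Re\big(-i(1-i\beta)e^{-i\varphi}p^T\big).
\]
Next, $u=i\omega r(qe^{i\varphi}-\bar qe^{-i\varphi})+O(r^2)$. The coefficient of
$e^{i\varphi}$ in $F'''(u,u,u)$ is therefore
$3i\omega^3r^3F'''(q,q,\bar q)+O(r^4)$, and
\[
\kappa=-\tfrac13\langle Z\cdot F'''(u,u,u)\rangle
=-2\omega^2r^2\Re\big((1-i\beta)c_*\big)+o(r^2).
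\]
It remains to substitute $1-i\beta=\bar c_1/\Re c_1$ and
$r^2\sim-\mu/\Re c_1$. \qed

\section{The covariance of the Markov chain}\label{app:markov}

We prove Proposition~\ref{prop:markov} by the isochron method, used in
\cite{GPS} for diffusions. Near $\gamma$ there is a smooth asymptotic phase
$\Theta$, with values in $\R/T\mathbb Z$, such that $\Theta(\gamma(t))=t$,
$\nabla\Theta\cdot F=1$ and $\nabla\Theta(\gamma)=Z$. Moreover
$|\phi_t(x)-\gamma(\Theta(x)+t)|\le Ke^{-ct}|x-\gamma(\Theta(x))|$ for some
$c>0$; see \cite{Guck} and \cite[Section~2.2]{GPS}.

Put $e(x)=|x-\gamma(\Theta(x))|^2$ and $V(x)=\int_0^{T_0}e(\phi_tx)\,dt$, with
$T_0$ large. Then $V$ is smooth and comparable to $e$, and $|\nabla V|^2\le KV$.
Also $\nabla V\cdot F=e\circ\phi_{T_0}-e\le-cV$, with a new $c>0$. The chain has
drift $F$, jumps of size $O(1/N)$ and, near $\gamma$, total rate $O(N)$. By
Taylor's formula and Young's inequality, its generator $\mathcal L$ satisfies
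\[
\mathcal LV^3\le-3cV^3+K(V^2N^{-1}+N^{-5})\le-cV^3+KN^{-3}
\]
in a small tube $\{V<v_0\}$. Let $\zeta$ be the exit time from this tube.
Dynkin's formula, applied to $e^{ct}V^3$ and to $V^3$, gives
\begin{equation}\label{eq:tube}
\mathbb E\big[V^3(x(t));\,t<\zeta\big]\le KN^{-3},\qquad
\mathbb P(\zeta\le N)\le KN^{-2}.
\end{equation}

Lifting the phase to $\R$, we have
$\Theta(x(t\wedge\zeta))=t\wedge\zeta+\cM_t+O((1+t)/N)$. Here $\cM$ is a
martingale with $\cM_0=0$, jumps of size $O(1/N)$, and predictable quadratic
variation
\begin{equation}\label{eq:bracket}
\frac1N\int_0^{t\wedge\zeta}
\Big[\big(\nabla\Theta^TQ^{\rm B}\nabla\Theta\big)(x(r))+O(1/N)\Big]\,dr .
\end{equation}
The Burkholder--Rosenthal inequality gives $\mathbb E\cM_t^4\le K(1+t)^2/N^2$.
For $t\le N$, on the event $\{t<\zeta\}$, a Taylor expansion of $\gamma$ yields
\[
x(t)-\gamma(t)-u(t)\cM_t=O\big(V^{1/2}(x(t))+\cM_t^2+(1+t)/N\big).
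\]
To treat the complementary event, note that $n_i$ is dominated by an
immigration--death process with immigration rate $N_i\sup f_i$. So $x(t)$ is
bounded in $L^4$, uniformly in $t$ and $N$. With \eqref{eq:tube} and H\"older's
inequality we obtain
\begin{equation}\label{eq:L2}
\|x(t)-\gamma(t)-u(t)\cM_t\|_{L^2}=O(N^{-1/2}+t/N),\qquad0\le t\le N .
\end{equation}
Let $1\le t\le N$. By \eqref{eq:L2}, $\mathbb E|x(r)-\gamma(r)|=O(\sqrt{t/N})$
for $r\le t$. Taking expectations in \eqref{eq:bracket} then gives
\[
\mathbb E\cM_t^2=\frac1N\Big(Dt+O(1)+O\big(t\sqrt{t/N}\big)\Big).
\]
Together with \eqref{eq:L2} and the Cauchy--Schwarz inequality, this proves the
proposition. \qed

\end{document}
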